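# Bounded Conditional Mutual Information Suffices for Learning VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been unknown whether every VC class can be learned in the realizable setting with conditional mutual information (CMI) that stays bounded as the sample grows. We prove that it can. Every class of VC dimension $d$ has a consistent randomized learner whose CMI is bounded by a function of $d$ alone, for every sample size and every supersample. The CMI framework therefore certifies the optimal $1/n$ rate for every VC class. Our bound is triply exponential in $d$, so the linear bound conjectured by Steinke and Zakynthinou remains open for improper learners. We also show that no learner voting over a fixed number of concepts has such a guarantee for all VC classes.

## 1 Introduction

This paper removes the dependence on the sample size from the information complexity of realizable VC learning. The main tool is a general way to report an outcome of a two-player game whose moves are small subsets of the training set, while revealing only a bounded amount of information. We show that boundedly many such reports determine a consistent classifier.

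The CMI framework [SZ20a] bounds generalization error by how much the output of a learner reveals about which half of a supersample was used for training. A basic test of the framework is whether it recovers minimax rates. In stochastic convex optimization it does not. Haghifam et al. [HRT+23] proved this for gradient descent, and Attias et al. [ADH+24] for all learners.

Binary classification is the usual positive example, but there too the answer has been incomplete. The general CMI bound for VC classes, $d\log n+2$, gives the rate $(\log n)/n$, and proper learners cannot attain $1/n$. We show that for improper learners no growing factor is needed.

### 1.1 Contributions

1. Every VC class has a consistent learner whose CMI is bounded independently of $n$ (Theorem 1).
2. For an arbitrary game played with bounded subsets of the sample, a value between the max–min and the min–max can be released with bounded CMI (Theorem 2). This requires no VC assumption.
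3. A number of such values depending only on $d$ suffices for learning (Theorem 3).
4. Every learner that votes over $k$ concepts fails to certify the $1/n$ rate on some class of VC dimension $O(\log 2k)$ (Theorem 4).

### 1.2 Related Work

Unconditional mutual information and classical PAC-Bayes bounds already fail for thresholds [BMN+18, LM20]. Steinke and Zakynthinou proved the CMI bound $d\log n+2$ [SZ20a] and conjectured $O(d)$ [SZ20b].

Haghifam, Dziugaite, Moran and Roy [HDMR21] showed that no function of $d$ bounds the CMI of proper learners with empirical risk $O(d/n)$. They obtained bounded CMI under additional assumptions, namely a stable compression scheme or a finite star number.

The closest result is due to Hanneke and Wang [HW26]. Their majority-of-five learner has *evaluated* CMI $O(d)$, a quantity that measures only the information in the losses on the supersample. They leave the CMI of the classifier itself open. Theorem 4 shows that a vote of five concepts cannot settle that question.

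Bounded sample compression schemes exist for all VC classes [MY16, CGJ+26, Che26], but a general scheme yields only a CMI bound proportional to $\log n$. From Cai et al. [CGJ+26] we take the idea of partitioning the class into cells and comparing concepts within each cell through a maximal lottery [Fis84]. Deriving small dominating sets from such lotteries goes back to [ABK+06]. Our main new step is to select these objects with bounded information.

## 2 Preliminaries

### 2.1 Information-Theoretic Notation

Logarithms are natural. We write $\mathrm H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. The law of $X$ under $Q$ is $Q[X]$. The external results we use are collected in Appendix D.

### 2.2 VC Classes and Conditional Mutual Information

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and put $\mathcal Z=\mathcal X\times\{0,1\}$. A sample or distribution is *realizable* if some concept has zero error on it. A learner is *consistent* if it makes no training errors on realizable samples. We write $R$ and $\hat R$ for the population and empirical risks of its output.

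For a supersample $\tilde z\in\mathcal Z^{2\times n}$ and uniform $U\in\{0,1\}^n$, the training set is $S=(\tilde z_{U_i,i})_{i\le n}$. Define
$$\mathrm{CMI}(\mathcal A_n)=\sup_{\tilde z}I(\mathcal A_n(S);U).$$
Averaging over $\tilde z\sim\mathcal D^{2\times n}$ in place of the supremum gives $\mathrm{CMI}_{\mathcal D}(\mathcal A_n)$. By [SZ20a],
$$\mathbb ER\le 2\,\mathbb E\hat R+\frac{3\,\mathrm{CMI}_{\mathcal D}(\mathcal A_n)}n,\qquad\text{and}\qquad \mathbb ER\le\frac{\mathrm{CMI}_{\mathcal D}(\mathcal A_n)}{n\log2}\ \text{ if }\hat R=0\text{ a.s.}\tag{1}$$

As in [SZ20a], we fix a well-order on $\mathcal H$. Our upper bounds are proved for fixed $\tilde z$, where all random variables are discrete. Averages over $\mathcal D$ carry the usual measurability proviso, which is automatic for discrete $\mathcal D$.

## 3 Main Question and Overview of the Results

*Can (1) certify the rate $1/n$ for every VC class?* This requires a learner with empirical risk $O(1/n)$ and bounded CMI. The answer is yes.

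**Theorem 1.** *There is a function $f(d)=2^{2^{2^{O(d)}}}$ such that every class of VC dimension $d$ has a consistent randomized learner with*
$$\mathrm{CMI}(\mathcal A_n)\le f(d)\qquad\text{for all }n.$$
*Its output is a weighted majority vote of concepts. In particular, (1) gives $\mathbb ER\le f(d)/(n\log 2)$ for every realizable distribution.*

The difficulty is that a short description of the output does not imply small CMI. Suppose a learner returns the first compression set that fits the sample. Its output then reveals that every supersample point it misclassifies was left out of training, and there can be order $\log n$ such points.

Such a selection has the form "there is a small subset that works against all examples." We relax selections of this form to games and accept any answer between the max–min and the min–max. Section 4 shows that this freedom makes the answer inexpensive. Section 5 uses convex duality to construct games in which every such answer is useful.

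## 4 Information Bounds for Saddle Queries

A *saddle query of size $m$* is a function $\tau(A,B)$, defined on pairs of subsets of $\mathcal Z$ of size at most $m$, with values in a linearly ordered set. An answer $g$ is *correct for $S$* if
$$\max_{A}\min_{B}\tau(A,B)\ \le\ g\ \le\ \min_{B}\max_{A}\tau(A,B),\tag{2}$$
where $A$ and $B$ range over subsets of $S$ of size at most $m$.

A *$K$-protocol* builds a transcript in at most $K$ steps. Each step appends one of the following:

- a bit, which may be any function of $S$ and the transcript;
- the answer to a saddle query of size at most $K$, where the query depends on the transcript alone.

The output is a function of the transcript.

**Theorem 2.** *Every $K$-protocol has a randomized implementation with CMI at most $2^{O(K^2)}$ such that, for every $S$, all answers are correct with probability at least $1/2$.*

*Proof overview.* The complete argument is in Appendix A.

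- **Shrinking the game.** We repeatedly subsample the available examples. A player commits to a point of an optimal move if that point has a noticeable chance of belonging to the optimal move after subsampling.
- **Correctness.** If there is no such point, subsampling is unlikely to weaken that player's guarantee.
- **Information.** By hypercontractivity, a point committed at sampling rate $\rho$ has description length $O_K(1+\log(1/\rho))$. Information about a sample of rate $\rho$ translates into information about $U$ at a discount of the same order. Each of the boundedly many commitments thus has bounded cost.

## 5 Learning VC Classes with Saddle Queries

**Theorem 3.** *Every class of VC dimension $d$ has a $K$-protocol, with $K=2^{2^{O(d)}}$, that outputs a weighted majority vote of concepts. The vote is consistent with $S$ whenever $S$ is realizable and all answers are correct.*

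*Proof overview.* The complete argument is in Appendix B.

- **A dominating set.** Each cell of a partition of $\mathcal H$ ranks sets of examples by the first concept in the cell that fits them. With one saddle query per cell we locate quantiles of an approximate maximal lottery. These yield a small set that ranks at least as high as any given competitor in a constant fraction of the cells.
- **Success or splitting.** This set either gives a consistent vote or helps split the cells. Its size does not depend on the number of cells.
- **Shattering.** If splitting continues for $d+1$ levels, a pigeonhole argument produces $d+1$ shattered points.

*Proof of Theorem 1.* Implement the protocol of Theorem 3 using Theorem 2. On a realizable sample, repeat it until its output is consistent. On any other sample, run it once.

Fix $\tilde z$. Let $P_u$ be the output law of one run given $U=u$, and let $\bar P=\mathbb EP_U$. The learner's output law $P'_u$ satisfies $P'_u\le2P_u$. Hence
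$$\mathrm{KL}(P_u'\|\bar P)\le\log2+2\,\mathbb E_{P_u}\log^+\frac{P_u}{\bar P}\le 2\,\mathrm{KL}(P_u\|\bar P)+2,$$
where we used $x\log(1/x)\le1/e$. Averaging over $u$ bounds the learner's mutual information by $2\cdot2^{O(K^2)}+2$. ∎

## 6 Failure of Votes over Few Concepts

A majority of three consistent concepts can have optimal expected risk [AHLZ24], and a majority of five can have optimal evaluated CMI [HW26]. Neither approach can give Theorem 1.

**Theorem 4.** *For every $k$ there is a class of VC dimension $O(\log 2k)$ on which every learner that outputs weighted majority votes of at most $k$ concepts satisfies*
$$\sup_{\mathcal D\ \mathrm{realizable}}\big(\mathrm{CMI}_{\mathcal D}(\mathcal A_n)+n\,\mathbb E\hat R\big)\longrightarrow\infty\qquad(n\to\infty).$$

The proof is in Appendix C. Thus any voting learner satisfying Theorem 1 needs $2^{\Omega(d)}$ voters in the worst case.

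## 7 Open Questions

1. **Dependence on the dimension.** Can $f(d)$ be made polynomial, or linear? Our bound improves on $d\log n+2$ only for very large $n$. Theorem 4 does not rule out a linear bound, since many voters can be determined by few examples.
2. **Stable compression.** Does every VC class have a stable compression scheme of bounded size? A deterministic, stable way to answer saddle queries would be a natural first step.

## A Proof of Theorem 2

### A.1 Construction

Fix a query $\tau$ of size $m\ge1$ and $\delta\in(0,1)$. Tag each example with its column index, so that training points are distinct. The function $\tau$ ignores tags. Put
$$s_u=4^{-2^u},\qquad \rho_u=\prod_{v<u}s_v=4s_u,\qquad a_u=\frac{\delta\,2^{-u-2}s_u^m}{m}\qquad(u\ge0).$$
Give the columns independent depths $t_i$ with $\Pr(t_i\ge u)=\rho_u$. Let $T_u$ be the set of training points of depth at least $u$. Then $T_0=S$, and $T_{u+1}$ keeps each point of $T_u$ independently with probability $s_u$.

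The *state* is a pair $(A,B)$ of committed sets, initially empty. For a set $T$, define
$$\mathrm{lo}(T)=\max_X\min_Y\tau(A\cup X,B\cup Y),\qquad \mathrm{hi}(T)=\min_Y\max_X\tau(A\cup X,B\cup Y),$$
over $X\subseteq T\setminus A$ and $Y\subseteq T\setminus B$ with $|A\cup X|,|B\cup Y|\le m$. Let $X^*(T)$ and $Y^*(T)$ attain the respective outer optima, with ties broken by a fixed rule.

At stage $u$, call $y$ *heavy for Max* if $\Pr(y\in X^*(T'))\ge a_u$, where $T'$ is a fresh rate-$s_u$ subsample of $T_u$ and the state is held fixed. Define *heavy for Min* using $Y^*$.

For $u=0,1,\dots$, the procedure repeats the following steps until neither applies, recomputing after each change of state.

- If a point of $X^*(T_u)$ is heavy for Max, add the first such point to $A$.
- Otherwise, if a point of $Y^*(T_u)$ is heavy for Min, add the first such point to $B$.

When $T_u$ is empty, it answers $\tau(A,B)$. There are at most $2m$ commitments. Those at stage $u$ depend only on $T_u$ and the earlier commitments.

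### A.2 Correctness

**Lemma 5.** *For every $S$, the answer satisfies (2) with probability at least $1-\delta$.*

*Proof.* Committing a point of $X^*(T)$ preserves $\mathrm{lo}(T)$. It cannot increase $\mathrm{hi}(T)$, since it restricts Max's options. Symmetrically, a commitment by Min preserves $\mathrm{hi}(T)$ and cannot decrease $\mathrm{lo}(T)$.

Now condition on the end of stage $u$, and write $T=T_u$, $T'=T_{u+1}$, $X=X^*(T)$ and $T''=T'\cup X$. The move $X$ is available in $T''\subseteq T$, so $\mathrm{lo}(T'')\ge\mathrm{lo}(T)$.

If $X^*(T'')$ is disjoint from $X$, then it is available in $T'\subseteq T''$, and so $\mathrm{lo}(T')\ge\mathrm{lo}(T)$. Moreover, $T''$ has the law of $T'$ conditioned on $X\subseteq T'$, an event of probability at least $s_u^m$. Since no point of $X$ is heavy,
$$\Pr\big(\mathrm{lo}(T')<\mathrm{lo}(T)\big)\le s_u^{-m}\sum_{y\in X}\Pr\big(y\in X^*(T')\big)\le\delta2^{-u-2}.$$

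The same bound holds for an increase of $\mathrm{hi}$. So with probability at least $1-\delta$, $\mathrm{lo}$ never decreases and $\mathrm{hi}$ never increases. They start as the two sides of (2), and both end at the answer. ∎

### A.3 Committed Points Have Short Descriptions

Fix $\tilde z$, and let $P$ be the law of $(U,t)$ with $U$ uniform. To allow for earlier queries, we analyze the procedure under any law $Q$ in which $U$ is arbitrary and the depths are independent of $U$ with their original law. Put
$$\kappa=\mathrm{KL}(Q\|P)=\mathrm{KL}(Q[U]\|P[U]).$$

A *history* is a sequence of commitments, each recorded as a triple (stage, player, point). Let $\omega$ be the complete history, and $\omega_{\le v}$ its part from stages at most $v$.

**Lemma 6.** *Every event $E$ determined by $T_{u+1}$ satisfies $\mathbb E_P\big[P(E\mid T_u)^2\big]\le P(E)^{4/3}$.*

*Proof.* Encode column $i$ at stage $u$ by $\xi_i=U_i$ if $t_i\ge u$, and by $\xi_i=\bot$ otherwise. Let $\xi'$ be the encoding at stage $u+1$, and write $s=s_u$. By Jensen's inequality, it suffices to condition on $\xi$.

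For a function $g$ of one column, normalized so that $g(\bot)=0$, we have $\mathbb E[g(\xi'_i)\mid\xi_i]=s\,g(\xi_i)$ and $\operatorname{Var}g(\xi_i')\ge s\operatorname{Var}g(\xi_i)$. Conditional expectation therefore preserves means and multiplies variances by at most $s$. The columns are independent, so the orthogonal decomposition $\mathbf 1_E=\sum_JF_J$ gives
$$\mathbb E\big[P(E\mid\xi)^2\big]\le\sum_Js^{|J|}\|F_J\|_2^2.$$
The smallest atom of $\xi_i'$ has probability $\lambda=2s^2$, and $s\le\lambda^{1/3}/2$ because $s\le1/4$. Lemma 13 completes the proof. ∎

**Lemma 7.** *Under $Q$, we have $\mathrm H(\omega)<\infty$ and*
$$\sum_{v\ge0}2^{-v}\,\mathrm H(\omega_{\le v})\le2^{O(m)}\big(1+\log(1/\delta)+\kappa\big).$$

*Proof.* Fix a history $\eta$, which determines a state, together with a stage $u$ and a player, say Max. Define
$$\pi(y)=\frac1m\,P\big(y\in X^*(T_{u+1})\big),$$
so that $\sum_y\pi(y)\le1$. Every heavy point has $\pi(y)>0$. By Lemma 6 and Markov's inequality, $P(y\text{ is heavy})\le(m\pi(y))^{4/3}/a_u^2$. Consequently,
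$$\mathbb E_P\sum_{y\text{ heavy}}\pi(y)^{-1/3}\le b_u:=m^2/a_u^2.\tag{3}$$

Give the empty history weight $w=1$. Give the extension of $\eta$ by $(u,\text{player},y)$ weight $w(\eta)\,2^{-u-2}\pi(y)$, using the corresponding $\pi$. The histories of each length have total weight at most one. By (3), the random variable
$$\Xi=\sum_{|\eta|<2m}\ \sum_{u,\ \text{player}}\frac{w(\eta)\,2^{-u-2}}{b_u}\sum_{y\text{ heavy}}\pi(y)^{-1/3}$$
has $\mathbb E_P\Xi\le2m$. Here the sum runs over all histories, whether or not they occur. Put $\Gamma=\log(1+\Xi)$. Lemma 12 gives $\mathbb E_Q\Gamma\le\kappa+\log(2m+1)$.

Let $u_j$ be the stage of the $j$-th actual commitment, and let $e^{-L_j}$ be the weight of the first $j$ commitments. The $j$-th committed point $y$ contributes a term to $\Xi$, so
$$\pi(y)^{-1/3}\le\Xi\,b_{u_j}2^{u_j+2}e^{L_{j-1}}.$$
Choose $\beta=O(m+\log(1/\delta))$ with $\log(2^{u+2}b_u)\le\beta2^u$ for all $u$. Then $L_j\le4(L_{j-1}+\beta2^{u_j}+\Gamma)$. Since $L_0=0$, $j\le2m$ and the stages are nondecreasing,
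$$L_j\le2\cdot16^m\,(\beta2^{u_j}+\Gamma).$$

Histories of length at most $2m$ have total weight at most $2m+1$. Gibbs' inequality therefore gives
$$\mathrm H(\omega_{\le v})\le\log(2m+1)+2\cdot16^m\,\mathbb E_Q\Big[\Gamma+\beta\sum_{j:\,u_j\le v}2^{u_j}\Big].$$
Multiply by $2^{-v}$ and sum, using $\sum_{v\ge u_j}2^{u_j-v}=2$. This proves the inequality. The same estimate gives $\mathrm H(\omega)<\infty$, because $\mathbb E\,2^{\max_it_i}<\infty$. ∎

### A.4 Information from Small Subsamples Is Discounted

Let $\mathbf T_v$ be the list of triples $(i,U_i,t_i)$ with $t_i\ge v$. It determines $T_v$ and $\mathbf T_{v+1}$. The next proof uses the standard tensorization argument for entropy inequalities, as in [Nai14].

**Lemma 8.** *Let $Q'$ be any law of $(U,t)$, and put $\varphi_v=\mathrm{KL}(Q'[\mathbf T_v]\|P[\mathbf T_v])$. If $\varphi_0<\infty$, then*
$$\mathrm{KL}(Q'[U]\|P[U])\le40\sum_{v\ge0}2^{-v}(\varphi_v-\varphi_{v+1}).$$

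*Proof.* The claim is equivalent to
$$\mathrm{KL}(Q'[U]\|P[U])+40\sum_{v\ge1}2^{-v}\varphi_v\le40\varphi_0.$$
Expand each divergence by the chain rule over columns. As $P$ is a product measure, conditioning on the complete data of the earlier columns can only increase the terms on the left, by convexity. The terms on the right already have this conditioning. So it suffices to treat one column.

Write $p_v=Q'(t=v)$ and $e_v=|Q'(U=1,t=v)-Q'(U=0,t=v)|$, so that $e_v\le p_v$. Let $D_v=\varphi_v-\varphi_{v+1}$ and $D=\sum_v2^{-v}D_v$. The chain rule and Pinsker's inequality give
$$D_v\ \ge\ Q'(t\le v)\,\mathrm{kl}\big(Q'(t=v\mid t\le v)\,\big\|\,P(t=v\mid t\le v)\big)+\frac{e_v^2}{2p_v},$$
where $\mathrm{kl}$ is the binary divergence and indices with $p_v=0$ may be ignored. We distinguish two cases.

- If $p_v\le e\sqrt{\rho_v}$, then $e_v^2\le2e\sqrt{\rho_v}\,D_v$. Since $\sum_v2^v\sqrt{\rho_v}<3$, Cauchy–Schwarz bounds the square of the sum of these $e_v$ by $17D$.
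- Otherwise $v\ge1$. Using $P(t=v\mid t\le v)\le\rho_v$ and $\mathrm{kl}(p\|r)\ge p\log\frac p{er}$, we obtain
$$D_v\ge p_v\log\frac{p_v}{e\rho_v}\ge\frac{p_v}2\log\frac1{\rho_v}\ge\frac{2^v e_v}{3}.$$
The sum of these $e_v$ is at most $\min(1,3D)$, so its square is at most $3D$.

Finally, bounding KL by the $\chi^2$ divergence,
$$\mathrm{KL}(Q'[U]\|P[U])\le\Big(\sum_ve_v\Big)^2\le34D+6D.\qquad∎$$

### A.5 Concluding the Proof

Apply Lemma 8 to $Q$ conditioned on $\omega$, and average over $\omega$. The average of $\varphi_v$ is
$$I(\omega;\mathbf T_v)+\mathrm{KL}(Q[\mathbf T_v]\|P[\mathbf T_v]).$$
The second term is nonincreasing in $v$ and starts at $\kappa$. The pair $(\omega_{\le v},\mathbf T_{v+1})$ determines $\omega$, so
$$I(\omega;\mathbf T_v)-I(\omega;\mathbf T_{v+1})\le\mathrm H(\omega\mid\mathbf T_{v+1})\le\mathrm H(\omega_{\le v}).$$
Lemma 7 now yields
$$\mathbb E\,\mathrm{KL}(Q[U\mid\omega]\,\|\,P[U])\le2^{O(m)}\big(1+\log(1/\delta)+\kappa\big).\tag{4}$$
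The answer is a function of $\omega$. By convexity, (4) also holds with the answer in place of $\omega$.

Answer each query of the protocol with fresh depths and $\delta=1/(2K)$. Lemma 5 gives the correctness claim.

Let $I_j$ be the mutual information between $U$ and the first $j$ entries of the transcript. It equals the expected divergence of the posterior of $U$ from the uniform law. A bit increases it by at most $\log2$. For a query, apply (4) to the current posterior and average. In both cases, $1+I_{j+1}\le2^{O(K)}(1+I_j)$. Hence $I_K\le2^{O(K^2)}$. ∎

## B Proof of Theorem 3

Assume that $S$ is realizable and all answers are correct. In any other situation, the protocol outputs a fixed concept if an instruction becomes undefined or its budget would be exceeded. An object is *public* if the transcript determines it.

For $V\subseteq\mathcal H$ and a set of examples $X$, let $V[X]$ be the set of concepts in $V$ consistent with $X$. We set $\min\emptyset=\infty$, placed above all concepts.

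### B.1 Finding a Dominating Set

**Lemma 9.** *Let $V_1,\dots,V_M\subseteq\mathcal H$ and $k\ge1$ be public, and let $\nu$ be a distribution on $[M]$ that may depend on $S$. Put $v_i(X)=\min V_i[X]$. An $O(kM^2)$-protocol publishes a set $C\subseteq S$ with $|C|\le8k$ such that*
$$\nu\{i:v_i(X)\le v_i(C)\}\ge3/32\qquad\text{for every }X\subseteq S\text{ with }|X|\le k.$$

*Proof.* Use $O(M\log2M)$ bits to publish a distribution $\hat\nu$ within total variation distance $1/32$ of $\nu$. It suffices to obtain the bound $1/8$ for $\hat\nu$.

A *lottery on $A$* is a distribution on the subsets of $A$ of size at most $k$. Define
$$a(X,Y)=\hat\nu\{i:v_i(X)>v_i(Y)\},$$
and extend $a$ bilinearly to lotteries. Every lottery $p$ satisfies $a(p,p)\le1/2$. By the minimax theorem, some lottery $\mu$ on $S$ has $\max_Xa(X,\mu)\le1/2$. Here and below, $\max_X$ ranges over subsets of $S$ of size at most $k$.

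*Sparsification.* Put $\varepsilon=1/(32M)$ and $m=67kM^2$. Given a lottery $\mu$ on $S$, mark for each $i$ the quantiles
$$\min\{g:\mu(v_i\le g)\ge l\varepsilon\},\qquad l=1,\dots,1/\varepsilon,$$
and at most one further prescribed value.

By Carathéodory's theorem, some lottery $\mu'$ supported on at most $2M(1/\varepsilon+1)+1\le67M^2$ sets preserves $\mu(v_i<g)$ and $\mu(v_i\le g)$ at every mark. By monotonicity, it preserves both to within $\varepsilon$ at every $g$. So $\mu'$ is a lottery on at most $m$ examples of $S$, and replacing $\mu$ by $\mu'$ in either argument changes $a$ by at most $\varepsilon$.

*Publishing quantiles.* We publish $g_1,\dots,g_M$ in turn. Let $\mathcal K_j$ be the convex set of lotteries satisfying
$$\mu(v_i<g_i)\le\tfrac34\le\mu(v_i\le g_i)\qquad\text{for all }i\le j.$$
We maintain the invariant that some lottery $\mu\in\mathcal K_j$ on $S$ has
$$\max_Xa(X,\mu)\le\gamma_j:=\tfrac12+2j\varepsilon.$$
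This holds for $j=0$.

Assume it for $j$, and write $v=v_{j+1}$. For $|A|,|B|\le m$, call $\mu$ *admissible for $(A,B)$* if it is a lottery on $A$, belongs to $\mathcal K_j$, and has $a(X,\mu)\le\gamma_j+\varepsilon$ for all $X\subseteq B$ of size at most $k$. Let $\tau(A,B)$ be the largest value of
$$q(\mu)=\min\{g:\mu(v\le g)\ge3/4\}$$
over admissible $\mu$, or $-\infty$ if there is none. The maximum exists because $q$ takes finitely many values on lotteries on $A$. This query is public. Let $g_{j+1}=g$ be its answer.

Sparsify the lottery in the invariant, prescribing the marks $g_1,\dots,g_j$. We obtain $\mu_1\in\mathcal K_j$ on a set $A$ of size at most $m$, with $\max_Xa(X,\mu_1)\le\gamma_j+\varepsilon$. It is admissible for $(A,B)$ for every $B\subseteq S$. The left inequality in (2) gives $g\ge q(\mu_1)$, so $\mu_1(v\le g)\ge3/4$.

Next, take any lottery $p$ on $S$ and sparsify it to a lottery on a set $B$ of size at most $m$. The right inequality in (2) gives an $A\subseteq S$ and an admissible $\mu$ with $q(\mu)\ge g$. Thus
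$$\mu\in\mathcal K_j,\qquad\mu(v<g)\le3/4,\qquad a(p,\mu)\le\gamma_j+2\varepsilon.$$
The first two conditions define a polytope of lotteries on $S$. By the minimax theorem, a single $\mu_2$ in this polytope has $\max_Xa(X,\mu_2)\le\gamma_{j+1}$.

On the segment from $\mu_1$ to $\mu_2$, the conditions $\mu(v\le g)\ge3/4$ and $\mu(v<g)\le3/4$ define two nonempty closed sets that cover the segment. These sets intersect, which proves the invariant for $j+1$.

*Publishing the set.* Take $\mu$ from the invariant for $j=M$, where $\gamma_M=9/16$. If $v_i(X)>g_i$, then $\mu(v_i<v_i(X))\ge3/4$. Hence every $X$ satisfies
$$\hat\nu\{i:v_i(X)>g_i\}\le\tfrac43\,a(X,\mu)\le\tfrac34.\tag{5}$$

Each $v_i$ is monotone under inclusion. So the union $C$ of eight independent draws from $\mu$ has $\Pr(v_i(C)<g_i)\le(3/4)^8<1/8$. Some $C\subseteq S$ with $|C|\le8k$ therefore satisfies
$$\hat\nu\{i:v_i(C)<g_i\}\le1/8.\tag{6}$$

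Condition (6) is public. Fix a linear order on finite subsets of $\mathcal Z$, and ask the query of size $8k$ with $\tau(A,B)=A$ if $A$ satisfies (6), and $\tau(A,B)=-\infty$ otherwise. The two sides of (2) coincide, so the answer is such a set $C$. Inequalities (5) and (6) finish the proof. ∎

### B.2 Splitting the Cells

A *family* is a public list of nonempty cells $V_1,\dots,V_M\subseteq\mathcal H$, together with a distribution $\nu$ on $[M]$ that may depend on $S$. It is *$\theta$-feasible* if there is a finitely supported random pair $(i,h)$, with $i\sim\nu$ and $h\in V_i$, such that
$$\Pr(h\text{ errs on }z)\le\theta\qquad\text{for all }z\in S.$$
By a union bound, a $\theta$-feasible family satisfies
$$\nu\{i:V_i[X]=\emptyset\}\le\theta|X|\qquad\text{for all }X\subseteq S.\tag{7}$$
We say the protocol *succeeds* when it publishes a weighted vote consistent with $S$.

**Lemma 10.** *Let $0<\theta\le1/3$ and $N\ge1$, and let $k$ be the size bound for $(\theta/2)$-nets in Lemma 14. Given a $\frac1{256kN}$-feasible family of $M$ cells, an $O(kNM^2)$-protocol either succeeds or publishes a set $D\subseteq S$ with $|D|\le8kN$ and the following property.*

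*Split each cell into children according to the labels its concepts assign on $D$. The children can be weighted to form a $\theta$-feasible family in which the children of $V_i$ have total weight at most $32\nu_i$, and each has weight at most $32\nu_i/N$.*

*Proof.* In round $j=1,\dots,N$, apply Lemma 9 to the subclasses $V_i[C_1\cup\dots\cup C_{j-1}]$ to obtain $C_j$. Let $v_i$ be the functions used in this round, and put $h_i=v_i(C_j)$. These values are public. By (7), $\nu\{i:h_i=\infty\}\le1/32$. So every $X\subseteq S$ with $|X|\le k$ satisfies
$$\nu\{i:v_i(X)\le h_i<\infty\}\ge1/16.\tag{8}$$

Let $\Omega$ be the finite set of pairs $(i,v_i(X))$ with $v_i(X)\le h_i<\infty$, over all such $X$. Consider the polytope of distributions on $\Omega$ that give each index $i$ mass at most $16\nu_i$.

For a distribution $p$ on $S$, take a $(\theta/2)$-net $X$. Draw $i$ from $\nu$ conditioned on the event in (8), and return $(i,v_i(X))$. This is a member of the polytope whose concepts all have $p$-error at most $\theta/2$. By the minimax theorem, one member has error probability at most $\theta/2$ at every $z\in S$.

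Publish one bit indicating whether this member gives mass at least $1/2$ to the pairs $(i,h_i)$.

- If so, conditioning on those pairs gives weights on the public concepts $h_i$ with error at most $\theta\le1/3$ at every $z\in S$. Publish the weights to within total variation distance $1/32$. The resulting vote is consistent, and the protocol succeeds.
- If not, condition on the pairs $(i,h)$ with $h<h_i$, and call the result $Q_j$. It has error at most $\theta$ at every $z\in S$, and gives index $i$ mass at most $32\nu_i$. Each concept in its support is correct on $C_1,\dots,C_{j-1}$. By the minimality of $h_i$, it errs somewhere on $C_j$.

If no round succeeds, take $D=\bigcup_jC_j$ and weight the children by $\frac1N\sum_jQ_j$. A concept's labels on $D$ determine the first $C_j$ on which it errs. Each child thus receives mass from at most one $Q_j$, and the claimed bounds follow. ∎

### B.3 Concluding the Proof

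Set $\theta_0=1/3$ and $c_0=1$. Let $k_r$ be the size bound for $(\theta_r/2)$-nets, and define
$$N_r=\lceil64/c_r\rceil,\qquad\theta_{r+1}=\frac1{256k_rN_r},\qquad c_{r+1}=\frac{c_r}{512k_rN_r}.$$

**Claim.** *Start from a $\theta_r$-feasible family and apply Lemma 10 successively with parameters $(\theta_{r-1},N_{r-1}),\dots,(\theta_0,N_0)$. Either the protocol succeeds, or there is a set of $r$ instances such that the starting cells that shatter it have total weight at least $c_r$.*

For $r=0$, every nonempty cell shatters the empty set.

Assume the claim for $r$. Start from a $\theta_{r+1}$-feasible family, and suppose the protocol never succeeds. The first split produces a set $D$ and a $\theta_r$-feasible family of children. By induction, children of total weight at least $c_r$ shatter a common $r$-set $B$.

Parents with exactly one such child contribute at most $32/N_r\le c_r/2$ to that weight. So parents with at least two such children have total $\nu$-weight at least $c_r/64$.

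For each of these parents, two children shattering $B$ assign opposite constant labels to some instance $x$ of $D$. In particular $x\notin B$, and the parent shatters $B\cup\{x\}$. There are at most $8k_rN_r$ choices of $x$, so one choice works for parents of total weight at least $c_{r+1}$. This proves the claim.

By realizability, the single cell $\mathcal H$ is $0$-feasible. It shatters no set of size $d+1$. The claim with $r=d+1$ therefore forces success.

It remains to count steps. The quantity $x_r=\max(d,1/\theta_r,1/c_r)$ satisfies $x_{r+1}\le x_r^{O(1)}$, so every $k_r$ and $N_r$ used is at most $2^{2^{O(d)}}$. By Sauer's lemma, a split multiplies the number of cells by at most $(8k_rN_r+1)^d$. Summing the budgets in Lemma 10 over the $d+1$ levels gives $K=2^{2^{O(d)}}$. ∎

## C Proof of Theorem 4

We use a form of the interior-point fingerprinting codes of [BNSV15], proved by a Ramsey argument in the style of [ALMM19].

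**Lemma 11.** *For all $L\ge1$ and $\xi>0$ there are $N$ and a random sequence $b_0<s_1<b_1<\dots<s_L<b_L$ in $[N]$ such that all functions $g_1,\dots,g_L$ with values in $[N]$ satisfy*
$$\sum_i\Pr\big(b_{i-1}\le g_i(s_{-i})<b_i\big)\le\xi,$$
*where $s_{-i}$ is $(s_1,\dots,s_L)$ with $s_i$ omitted.*

*Proof.* By the minimax theorem, it suffices to find one good sequence for any randomized choice of the $g_i$. Color each $L$-set $y_1<\dots<y_L$ by the vector of probabilities $\Pr(g_i(y_{-i})<y_i)$, rounded down to multiples of $\xi/L$. For large $N$, Ramsey's theorem gives a homogeneous set of size $2L+1$, which we take as the sequence. Comparing the colors of $s_{-i}\cup\{b_i\}$ and $s_{-i}\cup\{b_{i-1}\}$ bounds the $i$-th term by $\xi/L$. ∎

**Construction.** An instance is a $k$-tuple of intervals of $\mathbb N$, possibly empty or unbounded. For $t\in\mathbb N$, the concept $h_t$ labels it $1$ exactly when one of its intervals contains $t$. Any $r$ instances admit at most $2kr+1$ labelings, so the VC dimension is $O(\log2k)$.

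Fix $J$. We build an ordered tree of depth $J$, whose leaves are then identified with consecutive intervals partitioning $\mathbb N$. Suppose there are $M_j$ nodes at depth $j-1$. For every $k$-tuple of pairs (node at that depth, left or right), create $8k$ *atoms* of level $j$. Each atom has one *slot* for each of its $k$ pairs.

Every node at this depth has the same number $L$ of slots. Number them with the $L/2$ left slots first. Apply Lemma 11 with $\xi=1/(kJM_j)$, give each node $N$ children, and draw an independent sequence for each node. A left slot $i$ becomes the union of children $1,\dots,s_i$, and a right slot $i$ the union of children $s_i,\dots,N$.

The atoms are now distinct instances. For all sufficiently large $n$, define $\mathcal D$ by giving each atom mass $1/(8kn)$ and putting the remaining mass on the all-empty instance. All labels are $0$. The leaf reached by always moving to child $b_{L/2}$ shows that $\mathcal D$ is realizable. The expectations below include the random choice of $\mathcal D$.

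**Tracing.** Represent the output as a vote over $h_{t_1},\dots,h_{t_k}$, by a rule that depends only on the output. Whenever the path to some $t_l$ moves from a node to a child in $[b_{i-1},b_i)$, *accuse* the atom owning slot $i$ of that node. At most $kJ$ atoms are accused.

Suppose no atom of level $j$ is accused. Then each $t_l$ lies in all left slots or in all right slots of its node at depth $j-1$. So $8k$ atoms of level $j$ are misclassified by every voter, and they contribute $1/n$ to the risk. The expected number of accused atoms is therefore at least $J-n\,\mathbb ER$.

If an atom is absent from $S$, the learner can be simulated without the thresholds of that atom's slots. Apply Lemma 11 to each node and each of the $k$ paths. The expected number of accused atoms absent from $S$ is at most $\sum_jkM_j/(kJM_j)=1$.

Let $F$ and $G$ count the accused training entries and the accused unused entries of the supersample. We have shown that $\mathbb EF\ge J-n\,\mathbb ER-1$. Given $\mathcal D$, the unused entries are independent of the output, so $\mathbb EG\le J/8$.

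If $U$ is replaced by an independent copy, then $(3/2)^F(1/2)^G$ has expectation at most one, column by column. Lemma 12 gives
$$\mathbb E\,\mathrm{CMI}_{\mathcal D}(\mathcal A_n)\ge(J-n\,\mathbb ER-1)\log\tfrac32-\tfrac J8\log2.$$
Together with the first inequality in (1), this shows that $\mathrm{CMI}_{\mathcal D}(\mathcal A_n)+n\,\mathbb E\hat R\ge J/8-1$ for some realizable $\mathcal D$. Since $J$ was arbitrary, the theorem follows. ∎

## D Helper Lemmata

**Lemma 12** (Donsker–Varadhan). *For probability measures $P,Q$ and a function $F$ bounded below, $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$.*

**Lemma 13** (General Hypercontractivity Theorem, [O'D14, Ch. 10], with $q=3$). *Consider a product of finite probability spaces, in each of which every outcome has probability at least $\lambda$. Let $F=\sum_JF_J$ be the orthogonal (Efron–Stein) decomposition of a real function on it. If $0\le s\le\lambda^{1/3}/2$, then*
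$$\sum_Js^{|J|}\|F_J\|_2^2\le\|F\|_{3/2}^2.$$

**Lemma 14** ($\varepsilon$-nets, [HW87]). *For $0<\varepsilon\le1/2$ there is $k=O\big(\frac d\varepsilon\log\frac d\varepsilon\big)$ with the following property. For every distribution $p$ on a finite sample $S$, there is a set $X\subseteq S$ of size at most $k$ such that every concept in $\mathcal H$ consistent with $X$ has $p$-error at most $\varepsilon$.*
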